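# Interior point continuous trajectories of bounded length for convex programming

Claude

*Autonomous unpublished manuscript*

In this paper, we show that every convex body $K\subset R^n$ carries a self-concordant barrier function whose central path, for each nonzero linear objective, has length at most $n\operatorname{diam}K$ and converges to the Steiner point of the optimal face. No smoothness, analyticity or strict complementarity is assumed. The local parameter of this barrier is allowed to grow polylogarithmically near the boundary, and relative accuracy $\varepsilon$ is reached in a number of Newton steps polynomial in $n$ and $\ln(1/\varepsilon)$. Polylogarithmic growth is necessary: on a fixed body in $R^3$ with $C^\infty$ boundary, every barrier whose parameter grows at most like the cube root of the logarithm has a central path of infinite length. For convergence alone we find the exact threshold. On that body every barrier with bounded parameter has a divergent central path. On any body, arbitrarily slow growth gives convergence for all continuous convex objectives and keeps the classical iteration bound for linear ones.

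**Keywords:** continuous trajectory, interior point method, convex programming, self-concordance, Steiner point

**AMS Subject Classification:** 52A20, 90C25, 90C51

## 1. Introduction

We study the convex program

$$\min\ f(x)\quad\text{s.t.}\quad x\in K, \tag{P}$$

where $K\subset R^n$ is a convex body (a compact convex set with nonempty interior) and $f$ is convex and continuous on $K$. We write $S$ for the optimal solution set and $D$ for the diameter of $K$. A bounded polyhedron $\mathcal P^+=\{x\in R^N\mid Ax=b,\ x\ge0\}$ containing a positive point is included, as a body in its affine hull.

By a *barrier* we mean a function $F\in C^3(\operatorname{int}K)$ that has positive definite Hessian, tends to $+\infty$ at $\partial K$, and is self-concordant:

$$|\nabla^3F(x)[v,v,v]|\le2\big(v^T\nabla^2F(x)v\big)^{3/2}. \tag{1}$$

We measure its *local parameter* $\nu_F$ against the logarithmic distance $\ell$ to the boundary:

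$$\nu_F(x)=\nabla F(x)^T\nabla^2F(x)^{-1}\nabla F(x),\qquad \ell(x)=\ln\frac{D}{\operatorname{dist}(x,\partial K)}.$$

If $\nu_F\le\nu$ everywhere, we call $F$ a *$\nu$-barrier*. These are the $\nu$-self-concordant barriers of Nesterov and Nemirovskii [1]. The *central path family* of $F$ consists of the curves

$$x(t)=\arg\min_x\ \{tf(x)+F(x)-p^Tx\},\qquad t\ge0,\quad p\in R^n. \tag{Pt}$$

One of them starts at each interior point, and $p=0$ gives the *central path*. For smooth $f$ they solve the system $\frac{dx}{dt}=-[\nabla^2F(x)+t\nabla^2f(x)]^{-1}\nabla f(x)$.

The limiting behavior of such curves has a long history. With the logarithmic barrier, convergence was proved under strict complementarity by McLinden [2], for linear programming by Adler and Monteiro [3], for analytic data by Monteiro and Zhou [4], and for semidefinite programming by Halická *et al.* [5]. On the negative side, Gilbert *et al.* [6] found central paths of infinite variation with $C^\infty$ data. Bolte and Pauwels [7] found a Legendre function on a square with a divergent central path, and a Tikhonov path of infinite length. Even in linear programming, redundant constraints can lead the central path past all vertices of a Klee–Minty cube [8].

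Convergence can be recovered by changing the barrier; see Iusem *et al.* [9]. Qian, Liao and Sun [10] replaced the equations $x_iz_i=\mu$ on $\mathcal P^+$ by $x_i^{\gamma_1}z_i^{\gamma_2}=\mu w_i$. For $\gamma_1<\gamma_2$, their trajectories converge from every interior point without strict complementarity or analyticity. However, the underlying power function is bounded, so the complexity theory of [1] does not apply to it, and [10] leaves iterative schemes for future work.

This leads to our question: can one barrier give both convergent trajectories and polynomial complexity on an arbitrary convex body? We prove three results.

**(a) Convergence at no cost in complexity (Section 2).** Any $\nu$-barrier has an explicit modification whose local parameter grows as slowly as we wish and whose trajectories (Pt) converge for all $f$ and $p$. For linear objectives, $O(\sqrt\nu\ln(\nu/\varepsilon))$ Newton steps still suffice, and the iterates converge.

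**(b) Bounded length (Section 3).** This is the main result. Every convex body has a barrier with $\nu_F=O((n+\ell)^{10})$ whose central paths for nonzero linear objectives have length at most $nD$. Each ends at the Steiner point of $S$, which lies in the relative interior of $S$. The number of Newton steps is $O((n+\ln\frac1\varepsilon)^5\ln\frac n\varepsilon)$.

**(c) Necessity of growth (Section 4).** There is a body in $R^3$ with $C^\infty$ boundary on which every $\nu$-barrier, for every $\nu$, has a divergent central path. On the same body, every barrier with $\nu_F=O(\ell^{1/3})$ has a central path of infinite length. The objectives are linear. Unlike in [6, 7], the barrier is arbitrary and may be designed for the body.

Several ideas are borrowed. The selection mechanism in (a) is that of viscosity methods and regularized central paths [11, 12]. Counting Newton steps by Riemannian length follows [13, 14]. The length estimate in (b) adapts the Steiner point argument of Bubeck *et al.* [15] and Sellke [16] for chasing convex bodies, and smoothing a conjugate function is familiar from online learning [17].

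Throughout, $\|\cdot\|$ is the Euclidean norm and $e_i$ is the $i$th coordinate vector. We put

$$h(s)=\max_{y\in K}s^Ty,\qquad V(s)=h(s)+h(-s),\qquad \operatorname{gap}_s(y)=h(s)-s^Ty .$$

For the objective $c^Tx$, an *$\varepsilon$-solution* is a feasible point with error at most $\varepsilon V(c)$, where $0<\varepsilon\le\frac12$. Iteration bounds count Newton steps from the minimizer $x_F$ of $F$. They do not include the cost of evaluating $\nabla F$ and $\nabla^2F$.

Sections 2–4 treat (a)–(c) in turn. Each begins with the construction and its properties, then discusses optimality, and ends with the limiting behavior. Section 5 concludes the paper.

## 2. The central path family of a weighted barrier

### 2.1. Properties of the weighted barrier

We first recall some standard facts; see [1, Chapter 2] and [18, Sections 4.1–4.2]. The conjugate $G=F^*$ of a barrier is $C^3$ on $R^n$ and satisfies (1), and $\nabla G=(\nabla F)^{-1}$. Conversely, suppose that $G\in C^3(R^n)$ has positive definite Hessian, satisfies (1), and $G(\tau s)/\tau\to h(s)$ as $\tau\to\infty$ for every $s$. Then $G^*$ is a barrier for $K$.

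Put

$$\|v\|_s=(v^T\nabla^2G(s)v)^{1/2},\qquad m(s)=\operatorname{gap}_s(\nabla G(s)).$$

Thus $\nu_F(\nabla G(s))=\|s\|_s^2$, and the central path of $c^Tx$ is $\nabla G(-tc)$.

* **(F1)** The ellipsoid $\mathcal E(s)=\{\nabla G(s)+\nabla^2G(s)w\mid\|w\|_s\le1\}$ lies in $K$. On it, $v^Ty$ ranges over an interval of length $2\|v\|_s$.
* **(F2)** We have $|\nabla^3G(s)[u,v,w]|\le2\|u\|_s\|v\|_s\|w\|_s$. If $\rho=\|w\|_s<1$, then $(1-\rho)\|v\|_s\le\|v\|_{s+w}\le\|v\|_s/(1-\rho)$.
* **(F3)** For a $\nu$-barrier, $\nu\ge1$ and $\nabla F(x)^T(y-x)\le\nu$ for $y\in K$. Hence $m\le\nu$, and $F(x+\pi(y-x))\le F(x)-\nu\ln(1-\pi)$ for $0\le\pi<1$.

The next two lemmas hold for every barrier.

**LEMMA 2.1**

*(i) $\operatorname{gap}_s\le2m(s)$ on $\mathcal E(s)$.*

*(ii) If $\|v\|_s\le\frac12$ and $y\in K$, then $v^T(y-\nabla G(s))\le m(s+v)+\operatorname{gap}_s(y)+\frac12$.*

*(iii) If $\|w\|_s\le\frac12$, then $|v^T(\nabla G(s+w)-\nabla G(s)-\nabla^2G(s)w)|\le2\|v\|_s\|w\|_s^2$.*

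*(iv) If $\nabla G(s)=x_F+\pi(y-x_F)$ with $y\in\partial K$ and $0\le\pi<1$, then $(1-\pi)^{-1}\le1+V(s)$.*

*Proof.* Proof of (i). The affine function $\operatorname{gap}_s$ is nonnegative on $\mathcal E(s)$ and equals $m(s)$ at its center.

Proof of (ii). Let $x'=\nabla G(s+v)$. Add the inequalities

$$(s+v)^T(y-x')\le m(s+v),\qquad s^T(x'-y)\le\operatorname{gap}_s(y),\qquad v^T(x'-\nabla G(s))\le\frac{\|v\|_s^2}{1-\|v\|_s}\le\frac12 .$$

The last one follows by integrating (F2).

Proof of (iii). With $\rho=\|w\|_s$, (F2) bounds the left-hand side by $\|v\|_s\,\rho\int_0^1((1-\tau\rho)^{-2}-1)\,d\tau=\|v\|_s\rho^2/(1-\rho)$.

Proof of (iv). Let $\psi(\tau)=F(x_F+\tau(y-x_F))$. Then $\psi'(0)=0$, and $\psi''(\tau)\ge(1-\tau)^{-2}$ by (F1). Hence $V(s)\ge\psi'(\pi)\ge(1-\pi)^{-1}-1$. $\square$

For a linear objective $c\ne0$ we use the following scheme, with $x^0=x_F$, $t_0=0$ and $s^k=\nabla F(x^k)$:

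$$t_{k+1}=t_k+\frac{5}{36\|c\|_{s^k}},\qquad x^{k+1}=x^k-\nabla^2F(x^k)^{-1}(t_{k+1}c+s^k). \tag{2}$$

**LEMMA 2.2** *Let $x(t)=\nabla G(-tc)$ and $\Lambda(t)=\int_0^t\|c\|_{-\tau c}\,d\tau$. Then $t_k\to\infty$, and $x(t_k)-x^k$ has norm at most $\frac18$ in the metric $\nabla^2F(x^k)$. If $k>10\Lambda(t)$, then*

$$\operatorname{gap}_{-c}(x^k)\le\tfrac87\operatorname{gap}_{-c}(x(t)).$$

*Proof.* If the Newton decrement is $\lambda<1$, the minimizer lies within local distance $\lambda/(1-\lambda)$, and one Newton step reduces the decrement to at most $\lambda^2/(1-\lambda)^2$ [18, Section 4.1]. By induction, $\|s^k+t_kc\|_{s^k}\le\frac19$, and $\|s^k+\tau c\|_{s^k}\le\frac14$ for $\tau\in[t_k,t_{k+1}]$. This gives the distance bound. Also $t_k\to\infty$, since $\|c\|_s\le V(c)$.

By (F2), $\Lambda(t_{k+1})-\Lambda(t_k)\ge\frac34\cdot\frac5{36}>\frac1{10}$. So $k>10\Lambda(t)$ implies $t_k>t$. By (F1),

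$$c^T(x^k-x(t_k))\le\tfrac18\|c\|_{s^k}\le\tfrac18\operatorname{gap}_{-c}(x^k).$$

The last claim follows because $c^Tx(t)$ is nonincreasing. $\square$

In the rest of Section 2, $F_0$ is a $\nu$-barrier with $\min F_0=0$, and $r$ is a function satisfying the following assumption.

**Assumption 1** The function $r:K\to[0,1]$ is continuous, strictly convex, and $C^3$ on $\operatorname{int}K$. For each direction $v$, the quantities $q=v^T\nabla^2F_0v$ and $u=v^T\nabla^2r\,v$ satisfy

$$(v^T\nabla r)^2\le2u,\qquad u\le2q,\qquad|\nabla^3r[v,v,v]|\le2u\sqrt q .$$

By (F1), the function $r(x)=\|x-\bar x\|^2/D^2$ qualifies for any $\bar x\in K$.

Let $\omega:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Choose a smooth unbounded function $\Gamma\le\omega$ with

$$\Gamma(0)=1,\qquad0\le\Gamma'\le0.1,\qquad|\Gamma''|\le0.1,\qquad|\Gamma'''|\le0.1 .$$

For instance, add to the constant $1$ a sequence of slowly rising unit steps, placed far enough apart. The *weighted barrier* is

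$$F=4F_0+g\,r,\qquad g=\nu\,\Gamma(F_0/\nu). \tag{3}$$

**THEOREM 2.3** *The function (3) is a barrier, and $\nu_F(x)\le7\nu\,\omega(\ell(x))$.*

*Proof.* Let $g_1,g_2,g_3$ be the derivatives of $g$ along $v$. Since $|v^T\nabla F_0|\le\sqrt{\nu q}$, the chain rule gives

$$|g_1|\le0.1\sqrt{\nu q},\qquad-0.1q\le g_2\le0.2q,\qquad|g_3|\le0.6q^{3/2}.$$

Using $1\le\nu\le g$, we get

$$v^T\nabla^2Fv\ge3.9q-0.2\sqrt{2\nu qu}+gu\ge3.7q+0.9gu=:Q,$$

$$\begin{aligned}|\nabla^3F[v,v,v]|&\le8.6q^{3/2}+0.6q\sqrt{2u}+0.3u\sqrt{\nu q}+2gu\sqrt q\\&\le\sqrt q\,(9.8q+2.3gu)\le2.7\sqrt q\,Q\le2Q^{3/2}.\end{aligned}$$

As $F\ge4F_0$, it is a barrier. The Cauchy–Schwarz inequality gives

$$(v^T\nabla F)^2\le\big(4.1\sqrt{\nu q}+g\sqrt{2u}\big)^2\le7gQ,$$

so $\nu_F\le7g$. Finally, (F3) applied at the minimizer of $F_0$ gives $F_0\le\nu\ell$, and hence $g\le\nu\omega(\ell)$. $\square$

### 2.2. Optimality of the cluster points and the iteration bound

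**THEOREM 2.4** *Let $F$ be given by (3).*

*(i) For every $f$ and $p$, all cluster points of (Pt) as $t\to\infty$ lie in $S$. Moreover, for $x=x(t)$ and $y\in K$,*

$$t\,(f(x)-f(y))+g(x)(r(x)-r(y))\le4.1\nu+\|p\|D. \tag{4}$$

*(ii) For a nonzero linear objective, scheme (2) finds an $\varepsilon$-solution in $O(\sqrt\nu\ln(\nu/\varepsilon))$ steps. The implied constant is absolute.*

*Proof.* Proof of (i). Comparing $x(t)$ with an interior point $y$ in (Pt), and using $F\ge0$, gives $\limsup f(x(t))\le f(y)$. By continuity, all cluster points are optimal. Next, some $\xi\in\partial f(x)$ satisfies

$$t\xi+(4+\Gamma'r)\nabla F_0+g\nabla r=p.$$

Multiply by $x-y$ and use (F3) and the convexity of $f$ and $r$. This gives (4).

Proof of (ii). Write $V=V(c)$. Comparison with the minimizer of $F_0$ shows that $4F_0(x_F)\le F(x_F)\le\nu$. By Lemma 2.1(iv) and (F3),

$$F_0(x(t))\le\nu/4+\nu\ln(1+tV).$$

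Since $g\le\nu+F_0/10$, both $g(x(t))$ and $F(x(t))$ are $O(\nu\ln(2+tV))$. By (4), the error of $x(t)$ is at most $\frac78\varepsilon V$ when $tV$ is a sufficiently large constant times $(\nu/\varepsilon)^2$.

Now $\frac d{dt}F(x(t))=t\|c\|_{-tc}^2$. As in [14], the Cauchy–Schwarz inequality on $[1/V,t]$ gives

$$\Lambda(t)\le1+\sqrt{F(x(t))\ln(tV)}=O(\sqrt\nu\ln(\nu/\varepsilon)).$$

Lemma 2.2 completes the proof. $\square$

### 2.3. Convergence of the central path family

**THEOREM 2.5** *Let $F$ be given by (3). For every continuous convex $f$ and every $p$, the trajectory (Pt) converges.*

*(i) If $S$ meets $\operatorname{int}K$, the limit minimizes $F(x)-p^Tx$ over $S$.*

*(ii) If $S\subset\partial K$, the limit is the minimizer $x^*$ of $r$ over $S$.*

*(iii) For a nonzero linear objective, the iterates (2) also converge to $x^*$.*

*Proof.* Proof of (i). We have $F(x(t))-p^Tx(t)\le F(y)-p^Ty$ for all $y\in S\cap\operatorname{int}K$. So every cluster point is the stated minimizer, which is unique.

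Proof of (ii). All cluster points lie on $\partial K$, so $g(x(t))\to\infty$. By (4), $\limsup r(x(t))\le r(x^*)$. Strict convexity of $r$ leaves $x^*$ as the only cluster point.

Proof of (iii). By Lemma 2.2, the cluster points of $x^k$ lie in $S\subset\partial K$, so $g(x^k)\to\infty$. For $v=x(t_k)-x^k$, the proof of Theorem 2.3 gives $0.9g(x^k)u\le\frac1{64}$. Hence

$$r(x^k)\le r(x(t_k))+\sqrt{2u}=r(x^*)+o(1),$$

and we conclude as in (ii). $\square$

On $\mathcal P^+$, let $F_0$ be $-\sum\ln x_i$ up to a constant, and take

$$r(x)=1-\frac1M\sum_iw_i^{1/\gamma_2}x_i^{\alpha},\qquad\alpha=1-\frac{\gamma_1}{\gamma_2}\in(0,1),\qquad M=\frac1{1-\alpha}\max_{\mathcal P^+}\sum_iw_i^{1/\gamma_2}x_i^\alpha ,$$

with $w>0$. Assumption 1 follows from the Cauchy–Schwarz inequality and $|v_i|/x_i\le\sqrt q$. The point $x^*$ is then the center in [10, Theorem 2.11(ii)a]. Thus, whenever $S$ lies on the boundary, a self-concordant barrier selects the same solution as the trajectories of [10].

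## 3. The central path of a smoothed barrier

We now seek a bound on the length of the path. Every convex body in $R^n$ has an $n$-barrier $F_0$ [19]. After translation and scaling, we may assume that $D=1$ and $\min F_0=F_0(0)=0$.

In this section $G_0=F_0^*$, and **the norms $\|\cdot\|_s$ refer to $G_0$**. Thus

$$\|\nabla G_0\|\le1,\qquad\|v\|_s\le\|v\|,\qquad\|s\|_s\le\sqrt n,\qquad0\le G_0\le h .$$

Let $\xi$ be uniformly distributed in the unit ball. Let $\theta_0=C_0n$, where $C_0$ is a sufficiently large absolute constant. Define

$$\Omega(s,\theta)=\theta^6\,\mathbb E\,G_0(\sigma),\qquad\sigma=\theta^{-6}s+\theta^2\xi,$$

$$\theta(s)=\ln\big(e^{\theta_0}+G_0(s)\big),\qquad G(s)=\Omega(s,\theta(s))-\theta(s)^{11}. \tag{5}$$

We call $F=G^*$ the *smoothed barrier*. Averaging over $\xi$ will control the length. The factor $\theta^6$ restores self-concordance after averaging, and the last term absorbs the curvature caused by the variation of $\theta$. All constants in $O(\cdot)$ are absolute, and those in Section 3.1 do not depend on $C_0$.

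### 3.1. Properties of the smoothed barrier

Put $\Phi(\sigma)=\sigma^T\nabla G_0(\sigma)-G_0(\sigma)=F_0(\nabla G_0(\sigma))$. All estimates below are taken at $\theta=\theta(s)$.

**LEMMA 3.1** *For all $s$ and all $\|\xi\|\le1$,*

$$h(s)\le2e^\theta,\qquad0\le\Phi(\sigma)\le h(\sigma)-G_0(\sigma)\le2n\theta .$$

*Proof.* For any $s$ and $\tau>0$ we have $s^T\nabla G_0(\tau s)\ge0$. Together with (F3), this gives

$$h(s)-G_0(s)\le\int_0^1\min\{h(s),n/\tau\}\,d\tau\le n\big(1+\ln(1+h(s))\big).$$

If $h(s)\ge e^{\theta_0}$, the right-hand side is at most $h(s)/2$, so $h(s)\le2G_0(s)$. This proves the first claim. For the second, apply the same estimate to $\sigma$ and use $h(\sigma)\le2e^\theta+\theta^2$. $\square$

Fix a direction $v$. A subscript $s$ on $\Omega$ denotes a partial derivative along $v$. Put

$$a^2=\Omega_{ss}=\theta^{-6}\,\mathbb E\|v\|_\sigma^2,\qquad a\ge0 .$$

**LEMMA 3.2** *We have $\|v\|_s\le5\theta^5a$, and*

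$$\Omega_{sss}=O(a^3/\theta),\qquad\Omega_{ss\theta}=O(\theta a^2),\qquad\Omega_{s\theta}=O(\theta^4a),\qquad\Omega_{s\theta\theta}=O(\theta^5a),$$

$$\Omega_\theta=O(\theta^7),\qquad\Omega_{\theta\theta}=O(\theta^8),\qquad\Omega_{\theta\theta\theta}=O(\theta^9).$$

*Proof.* First we compare norms. If $\operatorname{gap}_{s'}\le\operatorname{gap}_{s''}+B$ on $K$, then

$$\|v\|_{s''}\le(6n+2B+1)\|v\|_{s'}. \tag{6}$$

Indeed, normalize $\|v\|_{s'}=\frac12$. By Lemma 2.1(i) and (ii), $|v^T(y-\nabla G_0(s'))|\le3n+B+\frac12$ for all $y\in\mathcal E(s'')$. Now (F1) gives (6).

Let $\sigma,\sigma'$ correspond to two values of $\xi$. Since $D=1$,

$$|\operatorname{gap}_\sigma-\theta^{-6}\operatorname{gap}_s|\le\theta^2\quad\text{on }K. \tag{7}$$

Hence $\operatorname{gap}_\sigma\le\operatorname{gap}_{\sigma'}+2\theta^2$ and $\operatorname{gap}_\sigma\le\operatorname{gap}_s+\theta^2$. Choose $\sigma$ with $\|v\|_\sigma\le\theta^3a$. Then (6) bounds $\|v\|_s$ and every $\|v\|_{\sigma'}$ by $5\theta^5a$. Consequently,

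$$|\Omega_{sss}|\le2\theta^{-12}\,\mathbb E\|v\|_\sigma^3\le10a^3/\theta .$$

Next, $\theta^{-6}s=\sigma-\theta^2\xi$, so

$$\|\theta^{-6}s\|_\sigma\le2\theta^2,\qquad\|\sigma_\theta\|_\sigma=O(\theta),\qquad\|\sigma_{\theta\theta}\|_\sigma=O(1). \tag{8}$$

Differentiate $\Omega_s=\mathbb E\,v^T\nabla G_0(\sigma)$ and $\Omega_{ss}$ with respect to $\theta$. The three mixed estimates follow from (F2), (8) and $\mathbb E\|v\|_\sigma\le\theta^3a$.

Finally, $\sigma_\theta=-6\sigma/\theta+8\theta\xi$ gives

$$\Omega_\theta=\mathbb E\big[-6\theta^5\Phi(\sigma)+8\theta^7\xi^T\nabla G_0(\sigma)\big].$$

Note that $\nabla\Phi(\sigma)=\nabla^2G_0(\sigma)\sigma$. By Lemma 3.1, (F2) and (8), the function $\Phi(\sigma)$ and its first two $\theta$-derivatives are $O(\theta^2)$, $O(\theta^2)$ and $O(\theta^3)$. The corresponding bounds for $\xi^T\nabla G_0(\sigma)$ are $O(1)$, $O(\theta)$ and $O(\theta^2)$. The last three estimates follow. $\square$

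**THEOREM 3.3** *The function $F=G^*$ defined by (5) is a barrier for $K$.*

*Proof.* Let $\Psi=\Omega-\theta^{11}$. By Lemma 3.2,

$$\Psi_\theta=-11\theta^{10}+O(\theta^7),\qquad\Psi_{\theta\theta}=O(\theta^9),\qquad\Psi_{\theta\theta\theta}=O(\theta^9).$$

The first three derivatives of $\theta(s)$ along $v$ are

$$\rho=e^{-\theta}v^T\nabla G_0(s),\qquad\rho_2=e^{-\theta}\|v\|_s^2-\rho^2,$$

$$\rho_3=2\rho^3-3\rho e^{-\theta}\|v\|_s^2+e^{-\theta}\nabla^3G_0(s)[v,v,v].$$

Put $b=\sqrt{11}\,\theta^5|\rho|$. The second derivative of $G$ along $v$ is

$$G''=a^2+2\Omega_{s\theta}\rho+\Psi_{\theta\theta}\rho^2+\Psi_\theta\rho_2 .$$

The second term is $O(ab/\theta)$ and the third is $O(b^2/\theta)$. The fourth is $b^2(1+O(\theta^{-3}))+O(\theta^{20}e^{-\theta}a^2)$. Therefore

$$G''=(a^2+b^2)(1+O(1/\theta)). \tag{9}$$

The third derivative is

$$G'''=\Omega_{sss}+3\Omega_{ss\theta}\rho+3\Omega_{s\theta\theta}\rho^2+\Psi_{\theta\theta\theta}\rho^3+3\Omega_{s\theta}\rho_2+3\Psi_{\theta\theta}\rho\rho_2+\Psi_\theta\rho_3 .$$

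Substitute the formulas for $\rho_2$ and $\rho_3$. Since $\|v\|_s\le5\theta^5a$, the terms with an explicit factor $e^{-\theta}$ total $O(\theta^{25}e^{-\theta}(a+b)^3)$. The remaining terms total

$$O\big(a^3\theta^{-1}+a^2b\,\theta^{-4}+ab^2\theta^{-5}+b^3\theta^{-5}\big).$$

So $G'''=O((a+b)^3/\theta)$. For $C_0$ large, $\nabla^2G$ is positive definite and $G$ satisfies (1).

By Lemma 3.1, $G(s)=h(s)+O(\theta^{11})$. Also $\theta(s)\le\theta_0+\ln(1+h(s))$. Hence $G(\tau s)/\tau\to h(s)$, and $G^*$ is a barrier for $K$. $\square$

### 3.2. Optimality of the cluster points and the iteration bound

The gradient of $G$ splits as

$$\nabla G(s)=y+z,\qquad y=\mathbb E\nabla G_0(\sigma),\qquad z=\Psi_\theta e^{-\theta}\nabla G_0(s). \tag{10}$$

**THEOREM 3.4** *The smoothed barrier satisfies $\nu_F(x)=O((n+\ell(x))^{10})$. For a nonzero linear objective, all cluster points of its central path are optimal, and scheme (2) finds an $\varepsilon$-solution in $O((n+\ln\frac1\varepsilon)^5\ln\frac n\varepsilon)$ steps.*

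*Proof.* Let $x=\nabla G(s)$ and take $v=s$. Then $a\le2\theta^5$ by (8), and $0\le\rho\le2$ by Lemma 3.1. By (7) and (F3), $\operatorname{gap}_s(y)\le\theta^6(n+\theta^2)$. Also $|s^Tz|\le2|\Psi_\theta|$. With (9), we obtain

$$\nu_F(x)=O(\theta^{10}),\qquad\operatorname{gap}_s(x)=O(\theta^{10}). \tag{11}$$

If $\theta\ge\theta_0+1$, then $\|s\|\ge G_0(s)\ge e^\theta/2$, and so

$$\operatorname{dist}(x,\partial K)\le\operatorname{gap}_s(x)/\|s\|\le e^{-\theta/2}.$$

Thus $\theta\le\theta_0+1+2\ell(x)$ in all cases, which proves the first claim.

Now let $s=-tc$ and $V=V(c)$. Then $\theta\le\theta_0+\ln(1+tV)$. By (11), the error of $x(t)$ is $O(\theta^{10}/t)$. This tends to zero, and it is at most $\frac78\varepsilon V$ when $tV=(Cn/\varepsilon)^{20}$ with $C$ a large constant. For this $t$,

$$\Lambda(t)\le1+\int_{1/V}^t\sqrt{\nu_F(x(\tau))}\,\frac{d\tau}\tau=O(\theta^5\ln(tV)).$$

Lemma 2.2 gives the iteration bound. $\square$

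### 3.3. Length and convergence of the central path

Let $u$ be uniformly distributed on the unit sphere. The *Steiner point* of a nonempty compact convex set $S$ with support function $h_S$ is

$$\operatorname{st}(S)=n\,\mathbb E[u\,h_S(u)].$$

It commutes with translations and dilations and lies in the relative interior of $S$. If $S$ is the face of $K$ maximizing $d^Tx$, then $h(\zeta d+u)-\zeta h(d)\to h_S(u)$ as $\zeta\to\infty$. For these facts, see [20, Section 1.7].

**THEOREM 3.5** *Let $K\subset R^n$ be any convex body and let $F$ be its smoothed barrier. For every nonzero linear objective:*

*(i) the central path has length at most $nD$;*

*(ii) every trajectory (Pt) converges to $\operatorname{st}(S)$, and so do the iterates (2).*

*Proof.* Proof of (i). Let $d=-c/h(-c)$, so that $h(d)=1$, and parametrize the path by $s=td$. Dots denote derivatives in $t$. By Lemma 3.1,

$$t\le2e^\theta,\qquad0\le\dot\theta\le e^{-\theta}\le3/(1+t).$$

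We bound the lengths of $y$ and $z$ in (10) separately.

Put $\zeta=t/\theta^8$. Since $t\dot\theta\le2$, the function $\zeta$ is increasing. It tends to $\infty$ because $\theta\le\theta_0+\ln(1+t)$. Define

$$W(u,t)=\theta^{-2}G_0(\sigma)-\zeta,\qquad\sigma=\theta^2(\zeta d+u).$$

The divergence theorem and Lemma 3.1 give

$$y(t)=n\,\mathbb E[u\,W(u,t)],\qquad-\frac{2n}\theta\le W(u,t)-\big(h(\zeta d+u)-\zeta\big)\le0. \tag{12}$$

Differentiating in $t$ yields

$$\dot W=-\dot\zeta\,\operatorname{gap}_d(\nabla G_0(\sigma))+2\dot\theta\,\theta^{-3}\Phi(\sigma).$$

The first term is nonpositive, and the second lies in $[0,4n\dot\theta/\theta^2]$. Hence

$$|\dot W|\le-\dot W+8n\dot\theta/\theta^2 .$$

By (12), $\mathbb EW(u,0)\le\mathbb Eh(u)\le\frac12$. By (12) and Jensen's inequality, $\mathbb EW(u,t)\ge-2n/\theta_0$ for all $t$. For $C_0\ge40$ we conclude that

$$\int_0^\infty\|\dot y\|\,dt\le n\int_0^\infty\mathbb E|\dot W|\,dt\le n\Big(\frac12+\frac{10n}{\theta_0}\Big)\le\frac{3n}4 .$$

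For $z$, take $v=d$ in Lemma 3.2. Then

$$\dot z=\big(\Omega_{s\theta}+(\Psi_{\theta\theta}-\Psi_\theta)\dot\theta\big)e^{-\theta}\nabla G_0(td)+\Psi_\theta e^{-\theta}\nabla^2G_0(td)d .$$

We claim that $a$ and $\|d\|_{td}$ are $O(\theta^5/(1+t))$. For $t\ge1$ this follows from (8) and $\|td\|_{td}\le\sqrt n$. For $t\le1$, note that $\|d\|_0\le h(d)=1$ by (F1). Lemma 2.1(ii) at $s=0$ then gives $h(-d)\le2n+1$. So $\|d\|_{s'}\le V(d)/2\le n+1$ for every $s'$, which proves the claim.

Since $\|\nabla^2G_0\,d\|\le\|d\|_{td}$, it follows that

$$\|\dot z\|=O\Big(\frac{\theta^{15}e^{-\theta}}{1+t}\Big)=O\big(e^{-\theta_0/4}(1+t)^{-5/4}\big).$$

The length of $z$ is therefore at most $\frac14$ for $C_0$ large. The total length is at most $n$.

Proof of (ii). A trajectory (Pt) is $\nabla G(td+p)$, and along it $\theta=\ln t+O_{d,p}(1)$ as $t\to\infty$. So $z\to0$, $\zeta=t/\theta^8\to\infty$ and $p/\theta^8\to0$. Formula (12) holds with $\zeta d+p/\theta^8$ in place of $\zeta d$. Hence $W(u,t)\to h_S(u)$ boundedly, and $y\to\operatorname{st}(S)$.

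By (9), $\|\nabla^2G(s)\|=O(\theta^{-6})$. The iterates approach $\partial K$, so $\theta(s^k)\to\infty$. The distance bound in Lemma 2.2 now gives $x^k-x(t_k)\to0$. $\square$

Theorem 3.5 applies to a nonlinear objective through the body $\{(x,\tau)\mid x\in K,\ f(x)\le\tau\le\max_Kf+1\}$ and the objective $\tau$. The barrier then depends on $f$. On a bounded $\mathcal P^+$, this gives a path of finite length that ends in the relative interior of $S$. Its limit is thus an optimal solution with the maximal number of positive components.

## 4. Central paths of barriers with slowly growing parameter

We now show that the growth of $\nu_F$ in Sections 2 and 3 cannot be removed. We build a body with objectives $c(a)$ whose optimal faces contain a segment and whose dependence on $a$ has corners at all scales. Self-concordance prevents a barrier from reproducing these corners. We then choose $a$ digit by digit so that the path moves at every scale.

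### 4.1. Properties of the feasible region

Let $\delta_k=1/(k+4)!$ and $R_k=\sum_{j>k}\delta_j$. Then $R_k\le\delta_k/5$ for $k\ge1$. Put

$$Z_0=\{0\},\qquad Z_k=Z_{k-1}+\{-\delta_k,0,\delta_k\}.$$

For $a\in Z_{k-1}$, the interval $[a-R_{k-1},a+R_{k-1}]$ consists of three intervals of radius $R_k$, centered at $a$ and $a\pm\delta_k$, and two open intervals between them. We call the latter *holes of level $k$*. The holes of all levels fill $[-R_0,R_0]$ up to a null set.

Fix a $C^\infty$ function $U$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and increases strictly in between. Define a measure $\mu$ on $[-R_0,R_0]$ as follows.

* It has an atom of mass $1$ at $0$, and an atom of mass $8^{-k}$ at each point of $Z_k\setminus Z_{k-1}$.
* On a hole $J=(\alpha,\alpha+|J|)$ of level $k$, it is the image of Lebesgue measure on $(0,8^{-k})$ under $y\mapsto\alpha+|J|U(8^ky)$.

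The total mass $Y$ is finite. Let $\psi:[0,Y]\to[-R_0,R_0]$ be the generalized inverse of the distribution function of $\mu$, extended to $R$ by constants. Since the holes have full Lebesgue measure,

$$\psi(y)=-R_0+\sum_k\ \sum_{J\text{ of level }k}|J|\,U(8^k(y-y_J)),$$

where $y_J$ is the mass of $\mu$ to the left of $J$. The $j$th derivative of the $k$th inner sum is $O_j(3^k8^{kj}\delta_k)$, so $\psi\in C^\infty$. Thus $\varphi(y)=\int_0^y\psi$ is smooth, convex and Lipschitz. Its conjugate $\varphi^*$ has distributional second derivative $\mu$ on $(-R_0,R_0)$.

Let $Q=[0,2Y]\times[1,2]\times[-H,H]$, with $H>|x_2\varphi(x_1/x_2)|$ on $Q$. Let $\chi\ge0$ be a $C^\infty$ convex function whose zero set is $Q$. Define

$$K=\{x\in R^3\mid x_2>0,\ \ x_2\varphi(x_1/x_2)+M\chi(x)\le x_3\}. \tag{13}$$

By convexity, $\chi$ grows at least linearly away from $Q$. Hence, for $M$ large, $K$ lies within distance $\frac14$ of $Q$. The defining inequality is smooth and convex, and it holds strictly at some points. So $K$ is a convex body with $C^\infty$ boundary, on which $\frac34\le x_2\le\frac94$.

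### 4.2. Optimal faces and nearby objectives

For $|a|<R_0$, let

$$c(a)=(-a,\ \varphi^*(a),\ 1)^T .$$

By Fenchel's inequality, $c(a)^Tx\ge0$ on $K$. Equality holds at the points $\tau(y,1,\varphi(y))^T\in K$ with $\tau\in[1,2]$, $y\in[0,Y]$ and $\psi(y)=a$. So the optimal value is $0$, and there are optimal solutions with $x_2=1$ and with $x_2=2$.

Let $F$ be a barrier for $K$. The norms $\|\cdot\|_s$ and the function $m$ now refer to $G=F^*$. We consider two cases.

**Case 1.** $F$ is a $\nu$-barrier. Put $m_k=\nu$.

**Case 2.** $\nu_F\le C\ell^{1/3}$ for some constant $C$. By Lemma 2.1(iv), $\operatorname{dist}(\nabla G(s),\partial K)$ is at least a constant times $1/(1+\|s\|)$. Hence $\|s\|_s^2\le C'\ln^{1/3}(e+\|s\|)$, and

$$m(s)=\int_1^\infty\|\tau s\|_{\tau s}^2\,\frac{d\tau}{\tau^2}\le C''\ln^{1/3}(e+\|s\|).$$

Put $m_k=C'''(k\ln k)^{1/3}$, with $C'''$ large.

In both cases, for large $k$,

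$$m_k\ge1,\qquad m_k^2=o(k),\qquad m(s)\le m_k\ \text{ whenever }\|s\|\le k^{2k}.$$

**LEMMA 4.1** *Let $\kappa=1/4000$. For all sufficiently large $k$ and every $a\in Z_{k-2}$, put*

$$\lambda=\mu(\{a\}),\qquad t=\frac{\kappa}{m_k\lambda\delta_k},\qquad X(a')=e_2^T\nabla G(-tc(a')).$$

*Then*

*(i) $|X(a+\delta_k)+X(a-\delta_k)-2X(a)|\ge\kappa/(128m_k^3)$;*

*(ii) $|X(a'')-X(a')|\le k^{-2}$ if $|a'-a|\le\delta_k$ and $|a''-a'|\le2\delta_k/k^2$.*

*Proof.* Let $s=-tc(a)$ and $\beta=\|e_2\|_s$. By (F1), $\beta\le1$. Since $\lambda\ge8^{2-k}$, we have $\|s\|+4m_k\le k^{2k}$ for large $k$.

First we show that

$$\beta>1/(8m_k). \tag{14}$$

Otherwise Lemma 2.1(ii) applies to $v=\pm4m_ke_2$. Use an optimal $y$ with $y_2=2$ for the plus sign and one with $y_2=1$ for the minus sign. Adding the two inequalities gives $4m_k\le2m_k+1$, which is false.

Next let $\Delta=\delta_{k-1}/2$. The window $[a-\Delta,a+\Delta]$ is covered by $[a-R_{k-1},a+R_{k-1}]$ and two holes of level $k-1$. Its $\mu$-mass is therefore at most

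$$\lambda+2\cdot8^{1-k}+\sum_{j\ge k}4\cdot3^{j-k}8^{-j}\le2\lambda .$$

So all difference quotients of $\varphi^*$ in the window lie in an interval $I$ of length $2\lambda$. The inequalities $c(a\pm\Delta)^Tx\ge0$ and $x_2\le3$ give

$$|\eta x_2-x_1|\le c(a)^Tx/\Delta+6\lambda\qquad(x\in K,\ \eta\in I).$$

On $\mathcal E(s)$ we have $c(a)^Tx\le2m_k/t$, by Lemma 2.1(i). Also,

$$\frac{2m_k}{t\Delta}=\frac{4m_k^2\lambda}{\kappa(k+4)}\le\lambda$$

for large $k$. Hence $\|(-1,\eta,0)^T\|_s\le7\lambda$ by (F1). For $a',a''$ in the window, it follows that

$$\|t\,c(a')-t\,c(a'')\|_s\le\frac{7\kappa}{m_k}\cdot\frac{|a'-a''|}{\delta_k}. \tag{15}$$

Proof of (i). Let $w_\pm=-t(c(a\pm\delta_k)-c(a))$. Because of the atom at $a$, we have $w_++w_-=-\tau e_2$ with $\tau\ge t\delta_k\lambda=\kappa/m_k$. By Lemma 2.1(iii), (15) and (14),

$$2X(a)-X(a+\delta_k)-X(a-\delta_k)\ge\frac{\kappa\beta^2}{m_k}-\frac{196\kappa^2\beta}{m_k^2}\ge\frac{\kappa\beta^2}{2m_k}\ge\frac\kappa{128m_k^3}.$$

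Proof of (ii). By (15), the segment from $-tc(a')$ to $-tc(a'')$ lies within distance $\frac12$ of $s$ in the norm $\|\cdot\|_s$. On it, $\nabla^2G\preceq4\nabla^2G(s)$ by (F2). Thus $|X(a'')-X(a')|\le4\beta\cdot14\kappa/k^2\le k^{-2}$. $\square$

### 4.3. Divergence and infinite length

**THEOREM 4.2** *Let $K$ be the body (13), and let $F$ be any barrier for $K$.*

*(i) If $F$ is a $\nu$-barrier, then for some linear objective the central path satisfies*

$$\limsup_{t\to\infty}x_2(t)-\liminf_{t\to\infty}x_2(t)\ge4\cdot10^{-7}\nu^{-3}.$$

*(ii) If $\nu_F=O(\ell^{1/3})$, then for some linear objective the central path has infinite length.*

*Proof.* Start at a large even index $k_0$ with $a_{k_0-2}=0$ and $X_{k_0-2}=0$. For each even $k\ge k_0$, apply Lemma 4.1 at $a=a_{k-2}$, and denote its parameter $t$ by $t_k$. By part (i) of the lemma, we can choose $a_k\in\{a,a\pm\delta_k\}\subset Z_k$ such that $X_k=X(a_k)$ satisfies

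$$|X_k-X_{k-2}|\ge\kappa/(512m_k^3).$$

Since $\mu(\{a_k\})\le\mu(\{a_{k-2}\})$, the sequence $t_k$ increases to $\infty$.

Let $a^*=\lim a_k$, and let $x(t)$ be the central path for $c(a^*)$. Since $|a^*-a_k|\le R_{k+1}\le2\delta_k/k^2$, part (ii) of the lemma gives $|x_2(t_k)-X_k|\le k^{-2}$. Hence, for even $k>k_0$,

$$|x_2(t_k)-x_2(t_{k-2})|\ge\frac\kappa{512m_k^3}-\frac2{(k-2)^2}.$$

In Case 1, the right-hand side tends to $\kappa/(512\nu^3)$, which proves (i). In Case 2, its sum over even $k$ diverges like $\sum1/(k\ln k)$, which proves (ii). $\square$

Auxiliary variables do not help. Suppose that $K=PK'$ for a linear map $P$ and a convex body $K'\subset R^n$, and let $G'$ be the conjugate of a barrier for $K'$. Then $G'(P^Ts)$ is the conjugate of a barrier for $K$. It inherits the bounds on $\|s\|_s^2$ used in Cases 1 and 2, and its central paths are images under $P$ of central paths in $K'$. So $K'$ also has a divergent central path in Case 1, and one of infinite length in Case 2.

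Taking $K'=K\times[0,1]^{n-3}$ and combining this with Theorems 2.3 and 2.5, we obtain the exact threshold for convergence.

**COROLLARY 4.3** *Let $n\ge3$ and let $\omega:[0,\infty)\to[1,\infty)$ be nondecreasing. The following are equivalent.*

*(i) Every convex body in $R^n$ has a barrier with $\sup_x\nu_F(x)/\omega(\ell(x))<\infty$ whose central paths converge for all linear objectives.*

*(ii) The function $\omega$ is unbounded.*

## 5. Conclusions

On general convex bodies of dimension at least three, a bounded barrier parameter is incompatible with convergence of all central paths. Polynomial complexity is not. An arbitrarily slowly growing parameter gives convergence for every continuous convex objective, and it keeps the classical iteration bound for linear objectives. A polylogarithmic parameter gives, for linear objectives, paths of length at most $nD$ that end at the Steiner point of the optimal face.

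Two questions remain. The critical growth exponent for finite length lies between $1/3$ and $10$, and we have not determined it. Also, the weighted barrier is as easy to evaluate as its ingredients, whereas the smoothed barrier involves an $n$-dimensional integral whose efficient evaluation we have not studied.
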